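# The Breakdown Number of the ℓ₁-Laplace Kalman Smoother

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many arbitrary outliers the ℓ₁-Laplace Kalman smoother withstands, with an error bound that does not depend on the number of time points. For observable time-invariant linear models with positive definite covariances, we give an exact criterion in terms of the outputs of the unstable modes. If the dynamics are unstable, with entropy χ bits per step and spectral radius r, the smallest number of outliers that breaks the smoother lies between ⌈1/χ⌉ and ⌈1/log₂ r⌉. Both bounds are attained. Below this number, the error at each time is controlled by averages of the ordinary noise around that time. Reweighting the last few measurements gives tolerance to any prescribed number of outliers. When each measurement is corrupted independently with probability 0 < p < 1/2, the pointwise mean square error is bounded uniformly in the horizon and the outlier size if and only if χ = 0. These results also hold for the Huber smoother. For noise-free orbits of nonlinear models, we prove a weaker, local result in terms of Lyapunov exponents.**

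***Index Terms*—Breakdown, Kalman smoothing, Lyapunov exponents, robust statistics, topological entropy.**

## I. Introduction

The ℓ₁-Laplace Kalman smoother of Aravkin, Bell, Burke, and Pillonetto [1] estimates the states in the model

$$x_k=g_k(x_{k-1})+w_k,\qquad z_k=h_k(x_k)+v_k,\qquad k=1,\dots,N. \tag{1}$$

It minimizes a quadratic penalty on the process residuals plus an ℓ₁ penalty on the measurement residuals; see [2] and [6] for related smoothers. In the experiments of [1], its error hardly changes as the outliers grow. This raises the question of how many outliers it can withstand.

For a linear model and fixed $N$, the estimate is a bounded function of the data, so it never breaks down in the classical sense. The bound depends on $N$, however. Consider the scalar model $g_k(x)=ax$, $h_k(x)=x$ with $a>1$. Let the states and the noise be zero, except for one outlier $z_N=t>0$. Ignoring the outlier costs $t$ units of ℓ₁ penalty. Following it along the trajectory $ta^{k-N}$ costs less than $t/(a-1)$ at the other measurements, plus a process penalty that vanishes as $N\to\infty$. If $a>2$, a single outlier therefore captures the smoother. The meaningful question is whether the error is bounded *uniformly in $N$*.

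In ℓ₁ regression, breakdown is governed by the share of the ℓ₁ norm of a fitted vector that a few observations can carry [8], [11]. Han, Mo, and Xie [7] use conditions of this kind for static estimation under sensor attacks. Kircher, Bako, Blanco, and Benallouch [9] treat dynamic models on a fixed horizon. Their condition involves a supremum over all state sequences, and their error bound grows with the noise summed over the horizon.

Randomly located outliers were studied by Schick and Mitter [13] in the limit of small contamination. Chen, Koehler, Moitra, and Yau [4] allow a constant contamination rate below one half when the transition matrix has bounded powers. They construct a sum-of-squares estimator whose time-averaged excess risk over an oracle is bounded up to a factor $\log\log N$. They also point out that the convex methods used in practice lack strong guarantees. Their assumption excludes the integrated random walks used in [1].

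In this paper, we answer the question for observable time-invariant linear models with positive definite covariances. Let $a_1,\dots,a_n$ be the eigenvalues of the transition matrix, and set

$$\chi=\sum_{i=1}^n\log_2\max(1,|a_i|),\qquad r=\max_i|a_i| . \tag{2}$$

The quantity $\chi$ is the topological entropy that appears in data-rate theorems [12]. We show that the smoother withstands $s$ outliers if and only if a certain share $\theta_s$ is less than one half, and that for unstable dynamics

$$1-r^{-s}\le\theta_s\le 1-2^{-s\chi}.$$

Thus $s\chi<1$ suffices, whatever the dimension, sensors, and covariances. We also characterize the models in which the smoother tolerates random contamination. Our bounds hold at every time point, contain no factor depending on $N$, and allow Jordan blocks. Unlike [4], we do not bound the excess risk over an oracle.

Several ideas come from elsewhere. Volume comparison is a folklore tool for self-affine sets. In particular, the implication $\chi\le1\Rightarrow\theta_1\le1/2$ follows from a result of Shmerkin and Solomyak on zeros of power series [14, Cor. 2.4]. Our error bound is an energy-flux argument in the spirit of Saint-Venant's principle [15]. The reweighting uses Barthe's determinant normalization [3], and the counting argument for nonlinear models resembles the determinant potential of online row sampling [5].

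The paper is organized as follows. Section II defines the smoother and its breakdown number. Section III bounds the share $\theta_s$, and Section IV develops a pointwise error bound. Section V determines the breakdown number and shows how to raise it. Randomly located outliers are treated in Section VI, and nonlinear models in Section VII.

## II. Smoother Model With Corrupted Measurements

Until Section VII, $g_k(x)=Ax$ and $h_k(x)=Hx$, where $A\in\mathbf R^{n\times n}$, $H\in\mathbf R^{m\times n}$, and $(A,H)$ is observable. The state $x_0$ is known. The smoother uses positive definite process and measurement covariances $Q$ and $R$. We change state coordinates so that $Q=I$, and absorb the factor $\sqrt2R^{-1/2}$ into $H$, $z_k$, and $v_k$. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|$ for the ℓ₁ norm on $\mathbf R^m$.

The estimate $\{\hat x_k\}$ is the unique minimizer of

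$$K(x')=\sum_{k=1}^N\lambda_k\,\rho(z_k-Hx'_k)+\frac12\sum_{k=1}^N|x'_k-Ax'_{k-1}|^2, \tag{3}$$

where $x'_0=x_0$, $\rho=\|\cdot\|$, and $\lambda_k=\omega_{N-k}$. The weights $\omega_0,\omega_1,\dots$ are positive, and all but finitely many equal one. We call $N-k$ the *age* of time $k$. The smoother of [1] has $\omega\equiv1$.

*Remark 2.1 (Huber Extension):* Sections II–VI use only that $\rho$ is convex and that, for some constant $c_0$,

$$\max(0,\|u\|-c_0)\le\rho(u)\le\|u\|.$$

After its components are rescaled, the Huber penalty of [1, Remark 3.1] has these properties. They imply that every $q\in\partial\rho(u)$ satisfies

$$\|q\|_\infty\le1,\qquad q^Tu\ge\max(0,\|u\|-c_0). \tag{4}$$

Let $O$ be the set of corrupted times. For $k\in O$, the entire vector $v_k$ is arbitrary and may depend on everything else. We measure the ordinary noise by

$$\sigma_k=|w_k|^2+\|v_k\|\,1_{\{k\notin O\}},$$

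with $\sigma_k=0$ outside $\{1,\dots,N\}$. The error is $e_k=\hat x_k-x_k$.

*Definition 2.1:* The smoother *withstands $s$ outliers* if, for every $B\ge0$, the errors $|e_k|$ are bounded uniformly over all $N$, all $k\le N$, all $O$ with at most $s$ elements, and all noise sequences with $\max_j\sigma_j\le B$. The *breakdown number* $s^*$ is the smallest $s\ge1$ that it does not withstand, or $\infty$ if there is none.

Set $d_k=e_k-Ae_{k-1}$ and $\hat w_k=\hat x_k-A\hat x_{k-1}=w_k+d_k$, with $\hat w_{N+1}=0$. The optimality conditions for (3) are

$$\hat w_k=A^T\hat w_{k+1}+\lambda_kH^Tq_k,\qquad q_k\in\partial\rho(v_k-He_k). \tag{5}$$

The $q_k$ are bounded, which explains why the estimate is bounded for fixed $N$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, $k$, or the noise values. For a nonnegative sequence $X$, we write $X_k^*$ for the supremum of its averages over finite intervals that contain $k$. We use the dominated ergodic theorem [10, Sec. 1.6] in the following form: if $X$ is stationary on $\mathbf Z$ and $\alpha>1$, then

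$$\mathbf E[(X_k^*)^\alpha]\le C_\alpha\,\mathbf E[X_0^\alpha]. \tag{6}$$

## III. Outlier Share of the Unstable Modes

Decompose $\mathbf R^n$ into the stable, central, and unstable invariant subspaces of $A$. These correspond to eigenvalues of modulus less than, equal to, and greater than one. Call the unstable subspace $U$. On $U$ the matrix $A$ is invertible, and we define

$$y_j(\xi)=\|HA^{-j}\xi\|,\qquad \xi\in U,\quad j\ge0 .$$

This is the size of the output at age $j$ along the noise-free trajectory that ends at $\xi$. It decays exponentially in $j$, and $\sum_j\omega_jy_j$ is a norm on $U$ by observability. Define

$$\theta_s(\omega)=\max_{\xi\in U\setminus\{0\}}\ \max_{|J|\le s}\ \frac{\sum_{j\in J}\omega_jy_j(\xi)}{\sum_{j\ge0}\omega_jy_j(\xi)}, \tag{7}$$

where $J$ ranges over sets of ages. The maximum is attained, because the sum of the $s$ largest terms is continuous in $\xi$. We set $\theta_s(\omega)=0$ if $U=\{0\}$, and write $\theta_s$ when $\omega\equiv1$.

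*Lemma 3.1:* Let $T$ be a norm and $y$ a seminorm on a Euclidean space. Let $Z$ and $Z'$ be the convex bodies with support functions $T$ and $T+y$. Then

$$T+y\le\frac{\operatorname{vol}Z'}{\operatorname{vol}Z}\,T .$$

*Proof:* Let $M$ be the volume ratio. We have $Z'=Z+Y$, where $Y$ is the symmetric convex set with support function $y$. Fix a nonzero $b\in Y$, and let $t>0$ be the largest number with $tb\in Z$.

Since $Z$ is symmetric and convex, each of its chords parallel to $b$ has length at most $2t|b|$. Adding the segment $[-b,b]$ lengthens each such chord by $2|b|$. By Fubini's theorem,

$$M\operatorname{vol}Z\ge\operatorname{vol}(Z+[-b,b])\ge(1+1/t)\operatorname{vol}Z .$$

Hence $b\in(M-1)Z$. It follows that $Y\subset(M-1)Z$, that is, $y\le(M-1)T$. ∎

*Theorem 3.1:* If $r>1$, then for every $s\ge1$,

$$1-r^{-s}\le\theta_s\le1-2^{-s\chi}.$$

The lower bound holds already with $J=\{0,\dots,s-1\}$ in (7).

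*Proof:* Let $T_j=\sum_{i\ge j}y_i$, so that $T_j(\xi)=T_0(A^{-j}\xi)$. The bodies with support functions $T_0$ and $T_1$ have volume ratio $M=|\det(A|_U)|=2^\chi$. Lemma 3.1 gives $T_0\le MT_1$, and hence $T_j\le MT_{j+1}$ for every $j$.

Fix $J$ with $|J|\le s$. Let $s_j$ be the number of elements of $J$ that are at least $j$, and let $S_j=\sum_{i\ge j,\,i\notin J}y_i$. We claim that $S_j\ge M^{-s_j}T_j$. This is clear for $j>\max J$, and we proceed by downward induction. If $j\notin J$, then

$$S_j=y_j+S_{j+1}\ge M^{-s_j}(y_j+T_{j+1})=M^{-s_j}T_j.$$

If $j\in J$, then

$$S_j=S_{j+1}\ge M^{-(s_j-1)}T_{j+1}\ge M^{-s_j}T_j.$$

The case $j=0$ is the upper bound.

The operator norm of $A^s$ on $(U,T_0)$ is at least $r^s$. So there is $\zeta\ne0$ with $T_0(A^s\zeta)\ge r^sT_0(\zeta)$. The vector $\xi=A^s\zeta$ satisfies $T_s(\xi)\le r^{-s}T_0(\xi)$, which is the lower bound. ∎

*Remark 3.1 (Sharpness):* Both bounds are attained in every dimension. The lower bound is attained by $A=rI$, $H=I$. For the upper bound, let $A$ shift the coordinate vectors cyclically, with one factor $2^\chi$ per cycle, and let $H$ read the first coordinate. If $\xi$ is the first coordinate vector, then $y_{in}(\xi)=2^{-i\chi}$ and all other $y_j(\xi)$ vanish. Hence $\theta_s=1-2^{-s\chi}$. In this example $r=2^{\chi/n}$, so a spectral radius close to one gives no protection by itself.

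## IV. Bounding the Error Block by Block

Comparing $K(\hat x)$ with $K(x)$ gives a bound that involves all of the noise. To localize it, we cut time into blocks on which the outliers are outvoted.

A *window* is a finite interval of integers $k\le N$, possibly including nonpositive times. A *free sequence* on a window is an output sequence $\eta_k=H\xi_k$ with $\xi_k=A\xi_{k-1}$. It is the sum of a stable, a central, and an unstable free sequence. Its *mass* on a set $I$ is $\sum_{k\in I}\lambda_k\|\eta_k\|$. Note that the weights $\lambda_k$ lie in a fixed compact subset of $(0,\infty)$.

*Lemma 4.1:* Let $0<\beta<1/2$. There are $\delta>0$, $\tau\ge n$, and $\ell_0\ge2\tau$ such that the following hold on every window of length $\ell\ge\ell_0$.

(i) Each time carries at most the fraction $C/\ell$ of the mass of a central sequence.

(ii) An unstable sequence has at most the fraction $\beta$ of its mass outside the last $\tau$ times.

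(iii) Suppose that $O$ misses the first $\tau$ times, and carries at most the fraction $\beta$ of the mass of every central and every unstable sequence. Then $O$ carries at most the fraction $\frac12-\delta$ of the mass of every free sequence.

*Proof:* Index the window by $i=0,\dots,\ell-1$. A component $f$ of a central sequence is a linear combination of the functions $(i/\ell)^ta^i$, where $0\le t<n$ and $a$ is an eigenvalue of modulus one. Consider their Gram matrix for the inner product $\ell^{-1}\sum_i$. As $\ell\to\infty$, entries that belong to different eigenvalues tend to zero, by summation by parts. The diagonal blocks tend to Hilbert matrices, which are positive definite. Therefore, for large $\ell$,

$$\max|f|^2\le\frac C\ell\sum|f|^2\le\frac C\ell\max|f|\sum|f| .$$

This proves (i).

Choose $0<\varepsilon\le\beta$ so that $\beta/(1-2\varepsilon)=\frac12-\delta$ with $\delta>0$. A stable sequence decays exponentially from its initial state. By observability, its mass on the first $n$ times is at least a constant times the norm of that state. So for large $\tau$, it has at most the fraction $\varepsilon$ of its mass outside the first $\tau$ times. The same argument in reverse time applies to unstable sequences and the last $\tau$ times, which proves (ii). By (i), for large $\ell$ a central sequence has at most the fraction $\varepsilon$ of its mass on these $2\tau$ times.

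Thus each of the three parts of a free sequence has all but the fraction $\varepsilon$ of its mass in its own zone, and the three zones are disjoint. Let $\bar m$ be the sum of the masses of the parts. The triangle inequality, applied in each zone, shows that the whole sequence has mass at least $(1-2\varepsilon)\bar m$. Under the hypotheses of (iii), its mass on $O$ is at most $\beta\bar m$. ∎

Call a window *good* if it has length at least $n$ and the conclusion of (iii) holds.

*Lemma 4.2:* Suppose that $N=k_0>k_1>\cdots$ and that every block $W_b=(k_b,k_{b-1}]$, $b\ge1$, is good. Let $\ell_b$ be its length, and set

$$\nu_b=\ell_b\Big(\sum_{i<\ell_b}|A^i|\Big)^2+\sum_{k\in W_b}\sigma_k .$$

Then $|e_k|\le C(\nu_b^*)^{3/2}$ for all $k\in W_b$. The constant $C$ does not depend on the blocks.

*Proof:* Extend $e_k$, $d_k$, $w_k$, and $v_k$ by zero to $k\le0$. Define the flux

$$\Phi_k=\hat w_{k+1}^TAe_k\quad(1\le k\le N),\qquad\Phi_k=0\quad(k\le0).$$

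Note that $\Phi_N=0$. By (5), for $1\le k\le N$,

$$\Phi_k-\Phi_{k-1}=\hat w_k^Td_k-\lambda_kq_k^THe_k . \tag{8}$$

The first term is at least $\frac12|d_k|^2-\frac12|w_k|^2$. By (4), we always have $-q_k^THe_k\ge-\|He_k\|$. For $k\notin O$, we use instead

$$-q_k^THe_k=q_k^T(v_k-He_k)-q_k^Tv_k\ge\|He_k\|-2\|v_k\|-c_0 .$$

Let $\epsilon_k=-1$ on $O$ and $\epsilon_k=1$ elsewhere. We obtain

$$\Phi_k-\Phi_{k-1}\ge\tfrac12|d_k|^2+\epsilon_k\lambda_k\|He_k\|-C(1+\sigma_k), \tag{9}$$

which holds trivially for $k\le0$ as well.

*Step 1 (One block).* Compare $He_k$ on $W_b$ with the free sequence $\eta_k=HA^{k-k_b}e_{k_b}$. The difference is $\sum_{k_b<j\le k}HA^{k-j}d_j$. Therefore

$$\sum_{W_b}\|He_k-\eta_k\|\le C\Big(\sum_{i<\ell_b}|A^i|\Big)\sum_{W_b}|d_k|\le C\nu_b^{1/2}\Big(\sum_{W_b}|d_k|^2\Big)^{1/2}.$$

Since the block is good, $\sum_{W_b}(\epsilon_k-2\delta)\lambda_k\|\eta_k\|\ge0$. Young's inequality then gives

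$$\sum_{W_b}\epsilon_k\lambda_k\|He_k\|\ge2\delta\sum_{W_b}\lambda_k\|He_k\|-\frac14\sum_{W_b}|d_k|^2-C\nu_b .$$

Set $F_b=\Phi_{k_b}$ and $V_b=\sum_{W_b}(|d_k|^2+\|He_k\|)$. Summing (9), and using $\nu_b\ge\ell_b$, we find

$$F_{b-1}-F_b\ge cV_b-C\nu_b . \tag{10}$$

Each $k\in W_b$ lies in a run of $n$ consecutive times within $W_b$. Observability on this run gives

$$|e_k|\le C(1+V_b). \tag{11}$$

By (5), $|\Phi_k|\le(|w_k|+|d_k|+C)|e_k|$. Taking $k=k_{b-1}$ yields $|F_{b-1}|\le C(V_b+\nu_b)^{3/2}$. Combining this with (10), we get constants $c_1$ and $C_1$ such that

$$F_{b-1}-F_b\ge c_1|F_{b-1}|^{2/3}-C_1\nu_b . \tag{12}$$

*Step 2 (All blocks).* We have $F_0=0$, and $F_i=0$ for large $i$. Fix $b$, assume $\nu_b^*<\infty$, and set $\Lambda=(C_1\nu_b^*/c_1)^{3/2}$.

Let $i\le b-1$ be the largest index with $F_i\le\Lambda$. If $i<b-1$, sum (12) over the blocks $i+1,\dots,b-1$. For all but the first of these blocks, the term $c_1|F|^{2/3}$ is at least $C_1\nu_b^*$. Their $\nu$ values sum to at most $(b-i)\nu_b^*$. In either case,

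$$F_{b-1}\le\Lambda+2C_1\nu_b^* .$$

Next, let $i\ge b$ be the smallest index with $F_i\ge-\Lambda$, and sum (12) over the blocks $b+1,\dots,i$. Every term $c_1|F|^{2/3}$ is now at least $C_1\nu_b^*$, and the $\nu$ values sum to at most $(i-b+1)\nu_b^*$. Hence

$$F_b\ge-\Lambda-C_1\nu_b^* .$$

Since $\nu_b^*\ge\nu_b\ge1$, inequality (10) gives $V_b\le C(\nu_b^*)^{3/2}$. The result follows from (11). ∎

## V. The Breakdown Number

*Theorem 5.1:* Under the assumptions of Section II, the smoother withstands $s$ outliers if and only if $\theta_s(\omega)<1/2$. More precisely:

(i) If $\theta_s(\omega)<1/2$, there are $L$ and $C$ with the following property. Whenever $O$ contains at most $s$ of any $L$ consecutive times,

$$|e_k|\le C(1+\sigma_k^*)^{3/2},\qquad1\le k\le N .$$

(ii) If $\theta_s(\omega)\ge1/2$, there are data with at most $s$ outliers and no other noise for which $\max_k|e_k|\to\infty$ as $N\to\infty$.

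*Proof of (i):* Apply Lemma 4.1 with $\theta_s(\omega)<\beta<1/2$. Enlarge $\ell_0$ so that two further conditions hold.

- On any window of length at least $\ell_0$, any $s$ times carry at most the fraction $\beta$ of the mass of a central sequence. This is possible by Lemma 4.1(i).
- On any such window that ends at $N$, the same holds for unstable sequences. This is possible because the series in the denominator of (7) converges uniformly on the unit sphere of $U$.

Set $L=\ell_0+2\tau(s+1)$ and $k_0=N$. Given $k_{b-1}$, divide $(k_{b-1}-L,\,k_{b-1}-\ell_0]$ into $s+1$ intervals of length $2\tau$. One of them misses $O$. Choose $k_b$ so that this interval is $(k_b-\tau,\,k_b+\tau]$.

Each resulting block has length between $\ell_0$ and $L$, contains at most $s$ outliers, and has none in its first $\tau$ times. For $b\ge2$, it also has none in its last $\tau$ times, so Lemma 4.1(ii) controls its unstable sequences. For $b=1$, the second condition above does so. By Lemma 4.1(iii), every block is good.

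The block lengths are at most $L$, so $\nu_b^*\le C(1+\sigma_k^*)$ for $k\in W_b$. Lemma 4.2 completes the proof.

*Proof of (ii):* We first record two facts that hold for arbitrary data. Let $\xi\in U$ and $\xi_k=A^{k-N}\xi$. Pairing (5) with $\xi_k$ and summing gives

$$\sum_{k=1}^N\lambda_kq_k^TH\xi_k=\hat w_1^T\xi_1 . \tag{13}$$

By (4), $q_k^Tv_k\ge\|v_k\|-2\|He_k\|-c_0$. So if $t>0$ and $\|v_k/t-H\xi_k\|\le\varepsilon$, then

$$q_k^TH\xi_k\ge\|H\xi_k\|-2\varepsilon-\frac{2\|He_k\|+c_0}{t}. \tag{14}$$

Now let $\xi$ and $J$ attain $\theta=\theta_s(\omega)$ in (7), normalized so that the denominator is one. For $N>\max J$, let $O=\{N-j:j\in J\}$. Set $v_k=NH\xi_k$ on $O$, and let all other noise be zero. Suppose that $\max_k|e_k|$ stays bounded along a sequence $N\to\infty$.

Then $\hat w_1=e_1$ is bounded and $\xi_1\to0$. By (13), and by (14) with $t=N$ and $\varepsilon=0$,

$$\sum_{k\notin O}\lambda_k\big(\|H\xi_k\|+q_k^TH\xi_k\big)\le(1-\theta)-\theta+o(1)\le o(1).$$

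The summands are nonnegative. Thus $q_{N-j}^THA^{-j}\xi\to-y_j(\xi)$ for each fixed $j\notin J$, and so

$$\liminf_N|H^Tq_{N-j}|\ge\frac{y_j(\xi)}{|A^{-j}\xi|}. \tag{15}$$

On the other hand, sum (8) over all $k$. Here $d_k=\hat w_k$, and $-q_k^THe_k\ge0$ for $k\notin O$ by (4). Hence

$$\sum_k|\hat w_k|^2\le\sum_{k\in O}\lambda_k\|He_k\|,$$

which stays bounded. By (5), $\sum_k|H^Tq_k|^2$ stays bounded too. Fatou's lemma shows that the ratios on the right of (15) are square summable. But by observability, among any $n$ consecutive ages one of these ratios exceeds a fixed positive constant. This is a contradiction. ∎

*Remark 5.1 (Stochastic Noise):* Suppose that $w_k$ and the uncorrupted $v_k$ are i.i.d. Gaussian or ℓ₁-Laplace. Then (6), with $\alpha=3$, turns (i) into $\mathbf E|e_k|^2\le C$. This holds uniformly in $k$ and $N$, even if the admissible outlier times and values are chosen with knowledge of all the noise.

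Combining Theorems 3.1 and 5.1 gives the following.

*Corollary 5.1:* Let $\omega\equiv1$. If $\chi=0$, then $s^*=\infty$. Otherwise,

$$\left\lceil\frac1\chi\right\rceil\le s^*\le\left\lceil\frac1{\log_2r}\right\rceil .$$

In particular, if $\dim U=1$, then $s^*=\lceil1/\log_2r\rceil$ for every choice of $Q$, $R$, and $H$ that satisfies the assumptions of Section II.

For example, a single mode that grows by 10% per step has $s^*=8$, and one that grows by 1% has $s^*=70$. More accurate sensors do not change these numbers. The limitation belongs to the equally weighted smoother, and it can be removed.

*Theorem 5.2:* For every observable $(A,H)$ and every $s\ge1$, there are weights with $\theta_s(\omega)<1/2$ such that $\omega_j=1$ for $j\ge nP$, where $P=\lfloor2sn\sqrt{mn}\rfloor+1$.

*Proof:* We may assume $u=\dim U\ge1$. Divide the first $nP$ ages into $P$ groups of $n$ consecutive ages. Let $G_i(\xi)$ be the sum of $|HA^{-j}\xi|^2$ over group $i$. By observability, $G_i$ is a positive definite quadratic form on $U$. The sum of $y_j(\xi)$ over the group lies between $G_i(\xi)^{1/2}$ and $\sqrt{mn}\,G_i(\xi)^{1/2}$.

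Minimize $\log\det\sum_ie^{t_i}G_i$ subject to $\sum_it_i=0$. The objective is at least $u\max_it_i-C$, so a minimizer exists. Let $G=\sum_ie^{t_i}G_i$ at the minimizer. The first-order conditions say that the traces of $G^{-1}e^{t_i}G_i$ are all equal. They sum to $u$, so $e^{t_i}G_i\le(u/P)G$.

For $\xi\ne0$, set $\gamma_i=(e^{t_i}G_i(\xi))^{1/2}$. Then

$$\max_i\gamma_i^2\le\frac uP\sum_i\gamma_i^2\le\frac uP\Big(\max_i\gamma_i\Big)\sum_i\gamma_i ,$$

so $\max_i\gamma_i\le(u/P)\sum_i\gamma_i$.

Give the ages in group $i$ the weight $\Lambda e^{t_i/2}$. Any $s$ ages below $nP$ then carry a share of at most $su\sqrt{mn}/P<1/2$. The share of all ages $j\ge nP$ tends to zero as $\Lambda\to\infty$, uniformly in $\xi$. A large $\Lambda$ therefore suffices. ∎

For the ℓ₁ penalty, this reweighting replaces $R$ by $R/\omega_j^2$ at age $j$. The algorithm of [1] applies without change.

## VI. Randomly Located Outliers

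The simulations in [1] draw measurement noise from a mixture of two normal distributions. They show little dependence on the variance of the outlying component. The next theorem identifies the linear models in which this persists for all horizons.

*Theorem 6.1:* Under the assumptions of Section II, let $\omega\equiv1$. Let each time belong to $O$ independently with probability $p$.

(i) Suppose that $\chi=0$ and $p<1/2$. Suppose also that $\sigma_k\le\bar\sigma_k$, where the pairs $(\bar\sigma_k,1_{\{k\in O\}})$ are i.i.d. and $\bar\sigma_k$ has finite moments of all orders. Then every moment of $|e_k|$ is bounded uniformly in $k$, $N$, and the choice of outlier values.

(ii) Suppose that $\chi>0$ and $p>0$. Let $\{w_k\}$ and $\{v_k^0\}$ be i.i.d. sequences of nondegenerate centered Gaussian vectors, independent of each other and of $O$. Let $v_k=\sqrt\phi\,v_k^0$ on $O$, and $v_k=v_k^0$ elsewhere. Then there is $c>0$ such that, for all large $\phi$,

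$$\liminf_{N\to\infty}\ \max_{k\le N}\mathbf E|e_k|^2\ge c\,\phi .$$

*Proof of (i):* Extend the i.i.d. sequence to all of $\mathbf Z$. Outliers at nonpositive times have no effect in Lemma 4.2. Apply Lemma 4.1 with $p<\beta<1/2$. There are no nonzero unstable sequences.

For $t\in\mathbf Z$, let $\ell(t)$ be the smallest $\ell\ge\ell_0$ such that, on the window $(t-\ell,t]$,

(a) $O$ misses the first $\tau$ times, and

(b) $O$ carries at most the fraction $\beta$ of the mass of every central sequence.

The window $(t-\ell(t),t]$ is then good. We claim that $\ell(t)$ has an exponential tail.

Consider a central sequence of mass one on a window of length $\ell$. By Lemma 4.1(i), the squares of the masses of its terms sum to at most $C/\ell$. By Hoeffding's inequality, its mass on $O$ exceeds $(p+\beta)/2$ with probability at most $e^{-c\ell}$. The central sequences form a space of dimension at most $n$, normed by mass. Its unit sphere has a $(\beta-p)/2$-net whose size is bounded independently of $\ell$. Hence (b) fails with probability at most $Ce^{-c\ell}$.

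For the lengths $j+\tau,j+2\tau,\dots$ up to $2j$, the events (a) are independent, each with probability $(1-p)^\tau$. Together with a union bound for (b), this gives $\mathbf P[\ell(t)>2j]\le Ce^{-cj}$, as claimed.

The sequence $X_t=\ell(t)^{2n+1}+\bar\sigma_t$ is therefore stationary and has all moments. Define blocks by $k_0=N$ and $k_b=k_{b-1}-\ell(k_{b-1})$. Fix $k\in W_b$, and consider $M$ consecutive blocks that include $W_b$. Let $I$ be their union. Since $\chi=0$, we have $\sum_{i<\ell}|A^i|\le C\ell^n$. Summing over these blocks gives

$$\sum\nu_j\le C\sum_{t\in I}X_t\le C|I|X_k^*,\qquad|I|^2\le M\sum\ell_j^2\le M|I|X_k^* .$$

Thus $\nu_b^*\le C(X_k^*)^2$, and Lemma 4.2 gives $|e_k|\le C(X_k^*)^3$. The right side depends on neither $N$ nor the outlier values. Now apply (6).

*Proof of (ii):* Choose $s$ with $r^s>2$. By Theorem 3.1, there is $\xi\in U$ with $\sum_jy_j(\xi)=1$ and $\theta:=\sum_{j<s}y_j(\xi)>1/2$. Set $\xi_k=A^{k-N}\xi$ and $\varepsilon=(2\theta-1)/(4s)$.

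Let $\mathcal G$ be the event that each of the last $s$ times lies in $O$ and satisfies $\|v_k^0-H\xi_k\|\le\varepsilon$. Its probability is positive and does not depend on $N$ or $\phi$. On $\mathcal G$, apply (14) with $t=\sqrt\phi$ to the last $s$ terms of (13). Bound every other term below by $-\|H\xi_k\|$. This gives

$$\frac{2\theta-1}{2}\le|\hat w_1||\xi_1|+\frac1{\sqrt\phi}\Big(2\sum_{k>N-s}\|He_k\|+sc_0\Big). \tag{16}$$

For $\phi\ge1$, the inequality $K(\hat x)\le K(x)$ gives $\mathbf E|\hat w_1|^2\le CN\sqrt\phi$. Since $|\xi_1|$ is exponentially small in $N$, the first term on the right of (16) tends to zero in mean. Taking expectations on $\mathcal G$, we get

$$\liminf_N\sum_{k>N-s}\mathbf E|e_k|\ge c\sqrt\phi-C.$$

The result follows from Jensen's inequality. ∎

The linear model of [1, Sec. VI-A] is observable and has $\chi=0$. Its deterministic ground truth gives bounded $w_k$. So part (i) applies to it at any fixed sampling interval, although the powers of its transition matrix are unbounded.

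## VII. Nonlinear Models

For nonlinear dynamics, volume growth varies along the orbit. We bound the proportion of horizons at which a final burst of outliers can dislodge the smoother.

Let $g_k$ and $h_k$ in (1) be continuously differentiable, with the measurement scaling absorbed into $h_k$. Fix a noise-free orbit $\{x_k\}_{k\ge1}$. For $\xi\in\mathbf R^n$, define

$$\xi_1=\xi,\qquad\xi_k=g_k^{(1)}(x_{k-1})\xi_{k-1},\qquad T_N(\xi)=\sum_{k=1}^N\|h_k^{(1)}(x_k)\xi_k\| .$$

Assume that $T_{N_0}$ is a norm for some $N_0$. Choose any basis $\xi^1,\dots,\xi^n$, and set

$$\chi=\sum_{i=1}^n\limsup_{N\to\infty}\frac1N\log_2T_N(\xi^i).$$

If the matrices $h_k^{(1)}(x_k)$ are bounded, then $\chi$ is at most the sum of the positive upper Lyapunov exponents of the basis vectors, in bits.

Let $K_\varepsilon$ be the ℓ₁-Laplace objective of [1] with $Q_k=\varepsilon I$ for $k\ge2$. Its prior for the first state is centered at $x_1$ and has any fixed covariance.

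*Theorem 7.1:* Fix $s\ge1$. Outside a set of horizons of upper density at most $s\chi$, each $N$ has constants $C_N,\varepsilon_N>0$ with the following property. Suppose that $z_k=h_k(x_k)$ for $k\le N-s$, and that the last $s$ measurements are arbitrary. Then for $\varepsilon<\varepsilon_N$, the objective $K_\varepsilon$ has a local minimizer within $C_N\varepsilon$ of the true orbit.

*Proof:* Let $Z_N$ have support function $T_N$. It lies in the parallelepiped $\{b:|b^T\xi^i|\le T_N(\xi^i)\text{ for all }i\}$. Hence

$$\limsup_N N^{-1}\log_2\operatorname{vol}Z_N\le\chi.$$

Call $N\ge N_0+s$ *exposed* if $T_N(\xi)\ge2T_{N-s}(\xi)$ for some $\xi\ne0$. By Lemma 3.1, this implies $\operatorname{vol}Z_N\ge2\operatorname{vol}Z_{N-s}$. The volumes are nondecreasing, so the number of exposed horizons up to $N'$ is at most

$$\sum_{N=N_0+s}^{N'}\log_2\frac{\operatorname{vol}Z_N}{\operatorname{vol}Z_{N-s}}\le s\log_2\frac{\operatorname{vol}Z_{N'}}{\operatorname{vol}Z_{N_0}} .$$

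Their upper density is therefore at most $s\chi$.

Fix $N\ge N_0+s$ that is not exposed; constants may now depend on $N$. Then $2T_{N-s}(\xi)-T_N(\xi)\ge c|\xi|$. Parametrize a candidate $x'$ by $\xi=x_1'-x_1$ and by the vector $d$ of residuals $x'_k-g_k(x'_{k-1})$, $k\ge2$. Let $\Delta_k=\|h_k(x_k')-h_k(x_k)\|$. The triangle inequality and a first-order expansion give

$$K_\varepsilon(x')-K_\varepsilon(x)\ge\sum_{k\le N-s}\Delta_k-\sum_{k>N-s}\Delta_k+\frac{|d|^2}{2\varepsilon}\ge\frac c2|\xi|-C|d|+\frac{|d|^2}{2\varepsilon}$$

on a closed ball about $(\xi,d)=0$. The ball and the constants do not depend on $\varepsilon$ or on the outliers.

A minimizer over this ball makes the left side nonpositive. It therefore satisfies $|d|\le2C\varepsilon$ and $|\xi|\le C^2\varepsilon/c$. For small $\varepsilon$ it is an interior point, and hence a local minimizer. ∎

## VIII. Conclusion

For observable time-invariant linear models, the number of outliers that the ℓ₁-Laplace smoother withstands on long intervals is determined by the outputs of the unstable modes. It withstands $s$ outliers whenever those modes generate less than one bit of entropy in $s$ steps, and no larger entropy threshold holds for all models. Without unstable modes, its error moments stay bounded under any rate of independent contamination below one half. With them, every positive rate makes the worst pointwise mean square error unbounded, although reweighting protects against any fixed number of outliers.

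We have not optimized the constants or the exponent $3/2$ in Theorem 5.1. Theorem 7.1 concerns local minimizers near noise-free orbits, and its constants depend on the horizon. Whether the uniform bounds of Sections V and VI extend to noisy nonlinear models, such as the Van der Pol example of [1], remains open.
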